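# PeeQ: a Few-Query Approach to Acting with Exact Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Summary

StaQ (Davey et al., 2025) implements Policy Mirror Descent (PMD) by stacking past Q-functions, and it evaluates the whole stack for every action. We ask how much of the stack must be evaluated to draw one action from the exact PMD policy. We give an exact sampler and matching lower bounds. They show that a very long stack can be exponentially cheaper to act with than a moderately long one.

## Contribution(s)

1. We show that the Q-functions of a PMD run with evaluation errors at most $\varepsilon$ stay within $O(\varepsilon)$ of a monotone sequence of bounded total suboptimality, for every KL weight and any number of iterations.

   **Context:** The policy improvement lemma of Davey et al. (2025) covers one update. Summing it gives a loss that grows with the number of updates.

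2. We propose PeeQ, which samples exactly from the untruncated PMD policy with $O((R_{\rm x}/\tau)^{2/5}+(\varepsilon/\tau)^2)$ expected forward passes. Here $R_{\rm x}$ bounds the rewards and $\tau$ is the entropy weight.

   **Context:** A sampler that treats a long stack as an arbitrary bounded sequence needs $\Omega((R_{\rm x}/\tau)^2)$ passes.

3. We prove matching lower bounds on actual PMD runs, which determine how the cost depends on the KL weight.

   **Context:** Constants depend on the discount factor and the number of actions. For the largest KL weights, the lower bound assumes $\varepsilon\ge\tau$. We report no experiments.

## Abstract

The policy of entropy regularized Policy Mirror Descent is a Boltzmann distribution over a weighted sum of all past Q-functions. With neural networks, computing this sum takes one forward pass per term. An agent, however, only needs a sample from the policy. We determine the number of forward passes that one exact sample requires. Let $\lambda$ be the ratio of the reward scale to the entropy weight. With exact Q-functions, the optimal cost first grows with the KL weight, peaks at $\Theta(\lambda^{2/5})$, and then decreases although the stack keeps getting longer. Once the KL weight reaches the reward scale, $O(\log\lambda/\log\log\lambda)$ passes suffice, and this is optimal if evaluation errors can be as large as the entropy weight. Larger errors add a quadratic term, which is also unavoidable.

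## 1 Introduction

Penalizing the Kullback-Leibler divergence ($D_{\rm KL}$) between successive policies is a standard way to make Reinforcement Learning (RL) robust to policy evaluation errors. With a $D_{\rm KL}$ weight $\eta>0$ and an entropy weight $\tau>0$, it leads to Entropy regularized Policy Mirror Descent (EPMD), whose policy is

$$\pi_{k+1}\propto\exp\Big(\alpha\sum_{i=0}^{k}\beta^{k-i}q_i\Big),\qquad \alpha=\frac1{\eta+\tau},\quad\beta=\frac{\eta}{\eta+\tau},\tag{1}$$

where $q_i$ estimates the Q-function of $\pi_i$. The sum effectively averages $\bar M=1+\eta/\tau$ estimates. Davey et al. (2025) showed that storing the last $M$ networks is a practical and convergent implementation when $M$ is a large enough multiple of $\bar M$. Their algorithm, StaQ, evaluates all $M$ networks at each environment step, and they name inference time as an obstacle on larger tasks.

We ask whether these evaluations are needed: **how many stored Q-functions must be evaluated at a state to draw one action exactly from Eq. 1?**

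Let $\lambda=R_{\rm x}/\tau$ and write $\eta=\tau\lambda^x$, so that $\bar M\approx\lambda^x$. For evaluation errors bounded by $\tau$, Theorem 6.1 gives the following answer.

| $D_{\rm KL}$ weight | Optimal expected number of forward passes |
|---|---|
| $0<x<2/5$ | $\Theta(\lambda^x\log\lambda)$ |
| $x=2/5$ | $\Theta(\lambda^{2/5})$ |
| $2/5<x<1$ | $\Theta\big((\lambda^{1-x}\log\lambda)^{2/3}\big)$ |
| $x\ge1$ | $\Theta(\log\lambda/\log\log\lambda)$ |

The first three rows are also tight for exact Q-functions. For small $\eta$, reading the recent part of the stack in full cannot be improved upon. Beyond $x=2/5$, more regularization makes the stack longer but also more predictable, and the second effect dominates.

## 2 Related Work

**Implementing PMD.** The convergence of EPMD was studied by Cen et al. (2022), Zhan et al. (2023) and Davey et al. (2025). Implementations avoid the full sum in Eq. 1 by fitting an actor (Tomar et al., 2022; Lin et al., 2026), fitting one network to the average Q-function (Lazic et al., 2021), or truncating the sum (Abbasi-Yadkori et al., 2019; Davey et al., 2025). These methods change the policy. We keep the policy and change how it is sampled. We are not aware of earlier bounds on the number of evaluations this requires.

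**Sampling when the logits are large sums.** Chen & Ghahramani (2016) subsample the terms and return an approximate sample. Zhang & De Sa (2019) use minibatches in a Markov chain with the correct stationary law. Exact samples come from Bernoulli factories (Keane & O'Brien, 1994). For logits of range $D$, the exponential Bernoulli race of Dughmi et al. (2017) uses $O(D^4|A|^2\log(D|A|))$ queries. Stumpf-Fétizon & Gonçalves (2025) obtain polynomial cost for two outcomes by cascading the two-coin algorithm of Gonçalves et al. (2017). Our Lemma 5.1 is assembled from standard parts of this literature, and we do not claim it as a contribution. These methods do not use the dependence between successive Q-functions, which is the source of our rates.

**Integrating monotone functions.** Novak (1992) showed that adaptive randomized quadrature of a monotone function has error of order $n^{-3/2}$ with $n$ evaluations. We borrow his idea of bracketing the function and then sampling where the brackets are wide. It is the origin of the exponent $2/3$ in our third row. Our problem differs in that the output must have an exact law, the data are only approximately monotone, and hard instances must be generated by EPMD itself.

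**Proof techniques.** Lemma 4.1 combines a follow-the-leader induction (Kalai & Vempala, 2005) with the error analysis of approximate policy iteration (Bertsekas & Tsitsiklis, 1996). Lemma 4.2 uses the usual telescoping argument for PMD (Agarwal et al., 2021; Xiao, 2022). Lemma A.1 adapts the decision tree inequality of O'Donnell & Servedio (2007).

## 3 Preliminaries

We consider finite Markov Decision Problems (MDPs) $(S,A,R,P,\gamma)$ with $|A|\ge2$, $|R|\le R_{\rm x}$ and $\gamma\in(0,1)$. Let $h(p)\in[0,\log|A|]$ be the divergence of an action distribution $p$ from the uniform one. It is the negative entropy plus $\log|A|$. The added constant shifts all Q-functions equally and changes no policy.

For $V:S\to\mathbb R$, define

$$(T^\pi V)(s)=\pi(s)\cdot(R+\gamma PV)(s)-\tau h(\pi(s)),$$

where a function of $(s,a)$ evaluated at $s$ is a vector indexed by actions. This operator is affine and monotone, and $T^\pi(V+c)=T^\pi V+\gamma c$ for constants $c$. Its fixed point is $V^\pi$, and $Q^\pi=R+\gamma PV^\pi$. The optimal regularized policy $\pi^\star$ has values $V^\star\ge V^\pi$ and $Q^\star\ge Q^\pi$ for every $\pi$.

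A **run with error level $\varepsilon$** is a sequence satisfying

$$\xi_0=0,\qquad \pi_i\propto\exp(\xi_i),\qquad \|q_i-Q^i\|_\infty\le\varepsilon,\qquad \xi_{i+1}=\beta\xi_i+\alpha q_i,$$

where $Q^i=Q^{\pi_i}$ and $V^i=V^{\pi_i}$. The errors are otherwise arbitrary. For a given $k$, we have $\xi_{k+1}=\sum_{i\le k}c_iq_i$ with $c_i=\alpha\beta^{k-i}$. Note that $c_i\le\alpha$ and $\sum_ic_i\le1/\tau$. We assume $R_{\rm x}\ge\tau$ and write

$$H=\frac1{1-\gamma},\quad \lambda=\frac{R_{\rm x}}\tau,\quad \nu=\frac\varepsilon\tau,\quad \bar M=\frac1{1-\beta}=\frac1{\alpha\tau},\quad L=1+\alpha R_{\rm x}=1+\frac\lambda{\bar M}.$$

A **sampler** receives a state $s$, the index $k$ and the parameters $(A,\gamma,R_{\rm x},\tau,\eta,\varepsilon)$. It does not know the MDP and has nothing cached about $s$. It may adaptively make **forward passes**, each of which reveals $q_i(s)$ for one chosen $i\le k$. It is **exact** if its output has law $\pi_{k+1}(s)$ on every run. We denote by $N^\star$ the infimum, over exact samplers, of the worst-case expected number of forward passes. The worst case is over MDPs, runs, iterations and states.

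## 4 Policy Mirror Descent and the shape of the stack

An exact sampler can skip a Q-function only if it has bounds on its value. Without errors, $Q^i$ increases with $i$, so two entries of the stack bracket all those between them. With errors, each update may lose value, and the two entries may be arbitrarily far apart. Our first lemma shows that these losses do not add up. All proofs are in the supplementary materials.

**Lemma 4.1 (Policy improvement over any number of updates).** *In every run, $V^j\ge V^i-2H^2\varepsilon$ and $Q^j\ge Q^i-2H^2\varepsilon$ for all $j\ge i$.*

The bound depends on neither $\eta$ nor $j-i$. The next lemma adds that the values cannot rise by much late in the run.

**Lemma 4.2 (Shape of the stack).** *For every run and every $(s,a)$, there is a non-increasing sequence $f_i\ge0$ such that*

$$f_i\le (Q^\star-Q^i)(s,a)\le f_i+4H^2\varepsilon,\qquad \frac{f_0}{R_{\rm x}}+\alpha\sum_{i\ge0}f_i\le H\log|A|+2H^2L.$$

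The logits can be of order $\lambda$, but the contribution of the sequence $f$ to them is only of order $L$, which decreases with $\eta$.

## 5 Few-query policy mirror descent

We first need a way to turn brackets on the logits into an exact sample.

**Lemma 5.1 (Boltzmann sampling from coins).** *Let $\xi(a)=\underline\xi(a)+Dp(a)$, where the vector $\underline\xi$ and the integer $D\ge1$ are known. Suppose we can flip independent coins with the unknown biases $p(a)\in[0,1]$. Then an action with law proportional to $\exp(\xi)$ can be drawn with at most $120|A|D^2$ expected flips.*

Our sampler, PeeQ, has one parameter $\theta>0$. Let $t(i)=\alpha(i+1)+1/R_{\rm x}$.

**Grid step.** Set $i_0=0$. While $i_j<k$, let $i_{j+1}$ be the smallest $v\in(i_j,k]$ such that

$$\sum_{i_j<i\le v}c_i>\theta\,t(i_j),\tag{2}$$

or $k$ if there is none. Make a forward pass at every grid index.

**Bracketing step.** On the grid, set $\underline q_i=\overline q_i=q_i(s)$. For $i_j<i<i_{j+1}$, set

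$$\underline q_i=q_{i_j}(s)-4H^2\varepsilon,\qquad \overline q_i=q_{i_{j+1}}(s)+4H^2\varepsilon.$$

Let $\underline\xi=\sum_ic_i\underline q_i$. Let $D$ be the smallest positive integer with $\sum_ic_i(\overline q_i-\underline q_i)(a)\le D$ for all $a$.

**Sampling step.** Apply Lemma 5.1 with the following coin for action $a$. Pick index $i$ with probability $c_i(\overline q_i-\underline q_i)(a)/D$, and return tails with the remaining probability. If $i$ is picked, make a forward pass and return heads with probability

$$\frac{q_i(s,a)-\underline q_i(a)}{\overline q_i(a)-\underline q_i(a)}.$$

**Theorem 5.2 (Cost of PeeQ).** *PeeQ is exact. For $\theta\ge1/L$, its expected number of forward passes is at most*

$$3+\min\Big\{\bar M\log\lambda,\ \sqrt{\frac{2\bar M}\theta},\ \frac{\log\lambda}{\log(1+\theta)}\Big\}+120|A|\Big(1+\theta\big(H\log|A|+2H^2L\big)+14H^2\nu\Big)^2.$$

The bound depends on neither $k$ nor $|S|$. The minimum pays for the grid, and the last term pays for the uncertainty the grid leaves. For example, suppose that $\varepsilon=0$ and $\bar M\le\lambda$. A grid of size about $n$ then leaves $D$ of order $1+\lambda/n^2$. The total cost is of order $n+\lambda^2/n^4$, which is smallest at $n\approx\lambda^{2/5}$.

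### 5.1 Practical implementation

The grid does not depend on the state, so it can be computed once per iteration and evaluated as one batch. Given the brackets, the coin flips are independent and can also be batched. PeeQ needs a valid bound $\varepsilon$, and it does not reduce storage. Its worst-case constants are large, and we claim no speed-up at the stack sizes used by Davey et al. (2025).

PeeQ also applies to StaQ. As those authors observe, StaQ is EPMD with $q_k$ replaced by $q_k+\frac{\beta^M}{1-\beta^M}(q_k-q_{k-M})$. Lemmas 4.1 and 4.2 therefore hold with $\varepsilon$ increased by $\frac{2\beta^M}{1-\beta^M}\sup_i\|q_i\|_\infty$, and their conclusions survive deleting the oldest entries and re-indexing. If $\beta^M\le1/2$, StaQ's weights are at most $2c_i$ and sum to at most $1/\tau$. The proof of Theorem 5.2 then applies with the increased $\varepsilon$, and with $\bar M\log(2\lambda)$ and $\log(1+\theta/2)$ in place of $\bar M\log\lambda$ and $\log(1+\theta)$.

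## 6 The optimal number of forward passes

From here on, $\lambda$ is sufficiently large. The constants in $\asymp$, $\gtrsim$ and $O(\cdot)$ depend only on $\gamma$, $|A|$ and, where it appears, the fixed exponent $x$.

**Theorem 6.1 (Cost of acting with exact EPMD).**

*(i) If $\eta=\tau\lambda^x$ with $0<x<1$, and $0\le\nu^2\le\bar M$, then*

$$N^\star\asymp\nu^2+\begin{cases}\lambda^x\log\lambda,&x<2/5,\\ \lambda^{2/5},&x=2/5,\\ (\lambda^{1-x}\log\lambda)^{2/3},&x>2/5.\end{cases}$$

*(ii) If $\eta\ge R_{\rm x}$ and $1\le\nu^2\le\bar M$, then $N^\star\asymp\nu^2+\dfrac{\log\lambda}{\log\log\lambda}$.*

*(iii) For every $\nu\ge0$, we have $\sup_{\eta>0}N^\star\asymp\nu^2+\lambda^{2/5}$.*

*PeeQ attains all the upper bounds, and they hold for every $\nu\ge0$. The lower bounds still hold if the sampler may make forward passes at other states and may err by a small enough constant in total variation.*

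The condition $\nu^2\le\bar M$ reads $\varepsilon/\sqrt{\bar M}\le\tau$. It says that the stack is long enough to average independent errors down to the scale of the entropy weight. In this range, the price of the errors is $\nu^2$, however many estimates are averaged. Outside it, the proof shows that $\Omega(\bar M)$ passes are needed.

Taking $\varepsilon=R_{\rm x}$ in that argument shows that a sampler for arbitrary bounded stacks needs $\Omega(\min\{\lambda^2,\bar M\})$ passes. The faster rates above therefore require the structure of Sec. 4.

The main difficulty in the lower bounds is that a single real-valued Q-function could reveal many parameters of the MDP at once. For (i), we build MDPs in which each exact Q-function depends on at most one hidden bit. For (ii), we hide a change of the MDP in one of $\Theta(\log\lambda/\log\log\lambda)$ time windows.

## 7 Conclusion

Acting with exact EPMD requires far fewer forward passes than computing its logits, provided the stack is long and the Q-functions are accurate. The cost is not monotone in the $D_{\rm KL}$ weight, and with accurate Q-functions it peaks at $\eta\approx\tau^{3/5}R_{\rm x}^{2/5}$.

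Some cases remain open. For $\eta\ge R_{\rm x}$ and $\varepsilon<\tau$, we prove only the upper bound. We also do not determine the transitions between the rows of our table, or the optimal dependence on $H$ and $|A|$.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 4.1

We work state by state and omit $s$. Let $F_l(p)=p\cdot q_l-\tau h(p)$, so that $|F_l(\pi)-T^\pi V^l|\le\varepsilon$ for every policy $\pi$. Fix $i$ and define

$$\Psi_i(p)=-D_{\rm KL}(p;\pi_i),\qquad \Psi_{l+1}=\beta\Psi_l+\alpha F_l\quad(l\ge i).$$

Since $\beta+\alpha\tau=1$, induction gives $\Psi_l(p)=p\cdot\xi_l-h(p)+\text{const}$. Hence

$$\Psi_l(p)=\Psi_l(\pi_l)-D_{\rm KL}(p;\pi_l).\tag{3}$$

Fix $j>i$ and let $b_l=\alpha\beta^{j-1-l}$. With sums over $i\le l<j$, we have

$$\Psi_j=\sum b_lF_l-\beta^{j-i}D_{\rm KL}(\cdot;\pi_i).$$

By Eq. 3, $\Psi_j(\pi_j)\ge\Psi_j(\pi_i)=\sum b_lF_l(\pi_i)$. Eq. 3 also gives

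$$\Psi_{l+1}(\pi_{l+1})\ge\Psi_{l+1}(\pi_l)=\beta\Psi_l(\pi_l)+\alpha F_l(\pi_l),$$

and $\Psi_i(\pi_i)=0$. Together these yield

$$\sum b_lF_l(\pi_j)\ \ge\ \Psi_j(\pi_j)\ \ge\ \max\Big\{\sum b_lF_l(\pi_l),\ \sum b_lF_l(\pi_i)\Big\}.$$

Let $\bar V=\sum b_lV^l/\sum b_l$. Since the operators are affine and $T^{\pi_l}V^l=V^l$, we obtain

$$T^{\pi_j}\bar V\ge\bar V-2\varepsilon,\qquad T^{\pi_j}\bar V\ge T^{\pi_i}\bar V-2\varepsilon.\tag{4}$$

Iterating the first inequality gives $V^j\ge\bar V-2H\varepsilon$. Applying $T^{\pi_j}$ to both sides,

$$V^j\ge T^{\pi_j}\bar V-2\gamma H\varepsilon.\tag{5}$$

The second inequality of Eq. 4 and the identity $1+\gamma H=H$ then give $V^j\ge T^{\pi_i}\bar V-2H\varepsilon$.

We conclude by induction on $j$, the case $j=i$ being trivial. If $V^l\ge V^i-2H^2\varepsilon$ for all $i\le l<j$, the same holds for $\bar V$. Therefore

$$V^j\ge V^i-2\gamma H^2\varepsilon-2H\varepsilon=V^i-2H^2\varepsilon.$$

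The claim for Q-functions follows from $Q^j-Q^i=\gamma P(V^j-V^i)$. ∎

### A.2 Proof of Lemma 4.2

Let $g_i=V^\star-V^i\ge0$ and $K_i=D_{\rm KL}(\pi^\star;\pi_i)$, and let $P^\star$ be the state transition matrix of $\pi^\star$. Since $\pi_0$ is uniform, $K_0\le\log|A|$ and $g_0\le2HR_{\rm x}$.

Take $j=i+1$ in the previous proof, so that $\bar V=V^i$. By Eq. 3,

$$\alpha F_i(\pi_{i+1})\ge\Psi_{i+1}(\pi_{i+1})=\alpha F_i(\pi^\star)-\beta K_i+K_{i+1}.$$

Combining this with Eq. 5 and $\beta K_i\le K_i$ gives

$$g_{i+1}\le\gamma P^\star g_i+2H\varepsilon+(K_i-K_{i+1})/\alpha.$$

Let $G_n=\sum_{i<n}g_i$. Summing over $i\le n-2$, adding $g_0$ and using $G_{n-1}\le G_n$, we get

$$G_n\le 2HR_{\rm x}+\gamma P^\star G_n+2H\varepsilon n+\frac{\log|A|}\alpha.$$

Fix $(s,a)$ and put $d_i=(Q^\star-Q^i)(s,a)=\gamma(Pg_i)(s,a)$. Then

$$\alpha\sum_{i<n}d_i\le\alpha\|G_n\|_\infty\le H\log|A|+2H^2\alpha R_{\rm x}+2H^2\alpha\varepsilon n.\tag{6}$$

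Define $f_i=\max\{0,\ \sup_{j\ge i}d_j-4H^2\varepsilon\}$. This sequence is non-increasing, and $d_i\le f_i+4H^2\varepsilon$. By Lemma 4.1, $f_i\le d_i-2H^2\varepsilon$ whenever $f_i>0$. In particular, $f_i\le d_i$ for all $i$.

If $f_{n-1}>0$, all earlier terms are positive too, and Eq. 6 gives

$$\alpha\sum_{i<n}f_i\le H\log|A|+2H^2\alpha R_{\rm x}.$$

The same bound therefore holds for the whole series. Adding $f_0/R_{\rm x}\le2H\le2H^2$ completes the proof. ∎

### A.3 Proof of Lemma 5.1

**A bit with prescribed odds.** The odds of a bit are $\Pr(1)/\Pr(0)$. Given $a$ and a known real $z$, we construct a bit with odds $o_a=e^{\xi(a)-z}$.

Flip coin $a$ a Poisson(1) number of times, and call the trial a success if no flip is tails. A trial succeeds with probability $e^{p(a)-1}\ge1/e$. Put $c=(\underline\xi(a)-z)/D$ and repeat the following until a value is returned:

- with probability $1/(1+e^{c+1})$, return 0;
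- otherwise run a trial, and return 1 if it succeeds.

The returned bit has odds $e^y$ with $y=c+p(a)$, and costs at most $e$ expected flips.

Use independent copies of this bit as the $\pm1$ steps of a walk started at 0 and stopped at $\pm D$. By the gambler's ruin formulas, the odds of stopping at $+D$ are $e^{Dy}=o_a$. The expected duration is $D\tanh(Dy/2)/\tanh(y/2)\le D^2$, or exactly $D^2$ when $y=0$. By Wald's identity, the expected cost is at most $eD^2$ flips.

**One round.** Estimate each $p(a)$ by the mean of $D^2$ flips, which gives an estimate $\hat\xi$. Set $z=\log\sum_ae^{\hat\xi(a)}$. With fresh flips, generate independent bits with odds $o_a$. If exactly one bit equals 1, output its action. Otherwise start a new round.

Given $z$, a round outputs $a$ with probability $o_a/\prod_b(1+o_b)$. This is proportional to $e^{\xi(a)}$, so the final output has the required law, which we denote by $\pi$.

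**Cost.** Let $Z=\sum_ao_a$. Given $z$, a round produces an output with probability at least $Ze^{-Z}$. Hoeffding's lemma gives $\mathbb Ee^{\pm(\hat\xi(a)-\xi(a))}\le e^{1/8}$. Moreover,

$$\frac1Z=\sum_a\pi(a)e^{\hat\xi(a)-\xi(a)},\qquad Z\le\sum_a\pi(a)e^{\xi(a)-\hat\xi(a)},$$

where the second relation is Jensen's inequality. By Markov's inequality, $Z\in[1/4,4]$ with probability at least $1-e^{1/8}/2$. A round thus produces an output with probability at least $(1-e^{1/8}/2)\,4e^{-4}>1/32$. It costs at most $(1+e)|A|D^2$ expected flips, and $32(1+e)<120$. ∎

### A.4 Proof of Theorem 5.2

**Exactness.** By Lemma 4.1, for $v\ge u$ we have $q_v\ge q_u-(2H^2+2)\varepsilon\ge q_u-4H^2\varepsilon$. Hence $\underline q_i\le q_i(s)\le\overline q_i$, and the coins are well defined. Coin $a$ has bias $(\xi_{k+1}(s,a)-\underline\xi(a))/D$ and uses at most one forward pass. Lemma 5.1 therefore gives an exact sample with at most $120|A|D^2$ expected passes.

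**Bounding $D$.** Let the grid be $i_0<\dots<i_n=k$. Fix $a$ and take $f$ from Lemma 4.2. The indices strictly between $i_j$ and $i_{j+1}$ have total weight at most $\theta t(i_j)$. Their brackets have width at most $f_{i_j}-f_{i_{j+1}}+14H^2\varepsilon$.

Since $t$ is increasing and $f$ is non-increasing, summation by parts gives

$$\sum_{j<n}t(i_j)(f_{i_j}-f_{i_{j+1}})\le\sum_{i<k}t(i)(f_i-f_{i+1})\le\frac{f_0}{R_{\rm x}}+\alpha\sum_if_i.$$

With $\sum_ic_i\le1/\tau$, this yields $D\le1+\theta(H\log|A|+2H^2L)+14H^2\nu$.

**Bounding the grid size.** We may assume $n\ge2$. For $j\le n-2$, Eq. 2 holds at $v=i_{j+1}$, so

$$\theta t(i_j)<\sum_{i_j<i\le i_{j+1}}c_i\le\min\{1/\tau,\ t(i_{j+1})-t(i_j)\}.\tag{7}$$

Also, $\theta t(0)=\theta L/R_{\rm x}\ge1/R_{\rm x}$. We draw three consequences.

1. At $j=0$, we get $1/R_{\rm x}<\sum_{i\le i_1}c_i\le\beta^{k-i_1}/\tau$. Since $\beta\le e^{-1/\bar M}$, it follows that $n-1\le k-i_1\le\bar M\log\lambda$.
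2. Summing the first inequality of Eq. 7 and using $t(i_j)\ge\alpha(j+1)$ gives $\theta\alpha n(n-1)/2\le1/\tau$. Hence $n-1\le\sqrt{2\bar M/\theta}$.
3. Eq. 7 gives $t(i_{n-2})\ge(1+\theta)^{n-2}t(0)$ and $\theta t(i_{n-2})<1/\tau$. Hence $n-2\le\log\lambda/\log(1+\theta)$.

The grid step makes $n+1$ passes, which proves the theorem. ∎

### A.5 Proof of Theorem 6.1

#### A.5.1 Upper bounds

The last term in Theorem 5.2 is $O((\theta L)^2+\nu^2)$. It remains to choose $\theta$.

- For $x<2/5$, take $\theta L=1$ and use the first entry of the minimum.
- For $2/5<x<1$, take $\theta L=(L\log\lambda)^{1/3}$, where $L\asymp\lambda^{1-x}$. Then $\theta\to0$, and the third entry is $O((L\log\lambda)^{2/3})$.
- For $\eta\ge R_{\rm x}$, we have $L\le2$. Taking $\theta L=(\log\lambda)^{1/3}$ makes the third entry $O(\log\lambda/\log\log\lambda)$.
- For (iii), which covers $x=2/5$, take $\theta L=\lambda^{1/5}$. If $\bar M\le\lambda$, then $\bar M/\theta=(\bar M+\lambda)\lambda^{-1/5}$, so the second entry is at most $2\lambda^{2/5}$. Otherwise $\theta\ge1/2$, and the third entry is $O(\log\lambda)$.

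#### A.5.2 Common ingredients of the lower bounds

All our MDPs have an absorbing sink with zero rewards, where the policy stays uniform and the value is 0. Unspecified transition probability goes to the sink.

The sampler acts at a root state $s_0$, which has zero rewards and no incoming transitions. No true Q-function depends on the policy at $s_0$. Within each family of runs, only the transitions and errors at $(s_0,1)$ vary, and there are no errors elsewhere. Forward passes at other states are therefore uninformative.

Define

$$\phi(y)=\frac1{1+(|A|-1)e^y},\qquad \kappa_i=\alpha\sum_{l<i}\beta^l.$$

For $0\le\Delta\le R_{\rm x}$, let $b_\Delta$ be a state where action 1 has reward $-\Delta$, the other actions have reward 0, and all actions lead to the sink. Then $\pi_i(1|b_\Delta)=\phi(\Delta\kappa_i)$. No action has probability above $1/(|A|-1)$, so

$$V^i(b_\Delta)=-\Delta\phi(\Delta\kappa_i)-\tau h(\pi_i(b_\Delta)),\qquad 0\le h(\pi_i(b_\Delta))\le\log2.\tag{8}$$

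**Lemma A.1 (Hidden bits).** *Consider runs indexed by $\sigma\in\{\pm1\}^n$. Suppose that the result of each possible forward pass depends on at most one coordinate of $\sigma$, and that*

$$\pi_{k+1}(1|s_0)=\phi\Big(-\frac b{\sqrt n}\sum_m\sigma_m\Big)\quad\text{for some }b\in(0,1].$$

*Then every exact sampler makes $\gtrsim b^2n$ expected passes on one of these runs. The same holds if its total variation error is at most a small enough multiple of $b$.*

*Proof.* Draw $\sigma$ uniformly. Let $Y$ indicate that the output is action 1, let $N$ be the number of passes, and let $J$ be the set of coordinates on which these passes depend. Given the sampler's randomness and the bits in $J$, the other bits are uniform. The bits in $J$, in order of discovery, are martingale increments. Hence

$$\mathbb E\Big[Y\sum_m\sigma_m\Big]=\mathbb E\Big[Y\sum_{m\in J}\sigma_m\Big]\le\sqrt{\mathbb E|J|}\le\sqrt{\mathbb EN}.$$

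Let $Z_m=\frac b{\sqrt n}\sum_{l\ne m}\sigma_l$. By Chebyshev's inequality, $|Z_m|\le2$ with probability at least $3/4$. For an exact sampler, the left side therefore equals

$$\frac12\sum_m\mathbb E\Big[\phi\Big(-Z_m-\frac b{\sqrt n}\Big)-\phi\Big(-Z_m+\frac b{\sqrt n}\Big)\Big]\ \ge\ \frac34\,b\sqrt n\min_{|y|\le3}|\phi'(y)|.$$

A total variation error $\delta$ changes the left side by at most $\delta\sqrt n$. ∎

#### A.5.3 The cost of evaluation errors

We show that $N^\star\gtrsim\min\{\nu^2,\bar M\}$ whenever $\nu\ge1$.

Let all root actions lead to the sink, so that $Q^i=0$. Take $k=\lfloor\bar M\rfloor-1$. Then $\beta^k\ge1/e$, and so $c_i\ge\alpha/e$. Let $n=\lfloor\min\{\nu^2,\bar M\}\rfloor$, and choose $n$ disjoint blocks of $\lfloor\bar M/n\rfloor$ indices each.

In block $m$, set $q_i(s_0,1)=\sigma_m\delta_m$ with $0<\delta_m\le\varepsilon$, and set all other entries to zero. With $\delta_m=\varepsilon$, the coefficient of $\sigma_m$ in the logit is at least $\nu/(2en)\ge1/(2e\sqrt n)$. Reduce each $\delta_m$ until this coefficient equals $1/(2e\sqrt n)$, and apply Lemma A.1.

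#### A.5.4 Exact Q-functions and $x<1$

Here all errors are zero. We will choose $k$ and $n$ disjoint integer blocks $B_m=(u_m,v_m]$, with $1\le u_m<v_m\le k$, such that

$$\frac{\alpha R_{\rm x}\beta^k}{k\log\lambda}\to\infty,\qquad \frac{\lambda\beta^k}{k^2}\to\infty,\qquad \alpha R_{\rm x}\beta^{2k}\frac{|B_m|}{v_m}\gtrsim\sqrt n\quad\text{for all }m.\tag{9}$$

We first show that these conditions imply $N^\star\gtrsim n$.

**States that switch at prescribed iterations.** Let $z_0=b_{R_{\rm x}}$. The first condition gives $\alpha R_{\rm x}\ge\log\lambda$. By Eq. 8, $V^0(z_0)=-R_{\rm x}/|A|$ and $V^i(z_0)\in[-2\tau,0]$ for $i\ge1$. For $i,j\ge1$, define

$$r_i=\frac{\gamma R_{\rm x}}{|A|\sum_{l<i}\beta^{-l}},\qquad \Delta_j=\frac{r_j+r_{j+1}}2.$$

Then $\kappa_ir_i=\alpha\beta^{i-1}\gamma R_{\rm x}/|A|$ and $r_{i+1}\le\frac i{i+1}r_i$. The sequence $\Delta_j$ is decreasing, and $\Delta_j\gtrsim R_{\rm x}\beta^k/j$ for $j\le k$.

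For $1\le j\le k$, add a state $z_j$. There, action 1 has reward $-\Delta_j$ and leads to the sink, while the other actions have reward 0 and lead to $z_0$. For $i\ge1$ and $a\ne1$,

$$\xi_i(z_j,1)-\xi_i(z_j,a)\in\kappa_i(r_i-\Delta_j)+[0,2].$$

For $1\le i\le k$, the difference $r_i-\Delta_j$ is positive exactly when $i\le j$, and its absolute value is at least $r_i/(2k+2)$. By the first condition of Eq. 9, $\pi_i(1|z_j)$ is thus within $1/\lambda$ of $\mathbf 1[i\le j]$. Consequently,

$$V^i(z_j)=-\Delta_j\mathbf 1[i\le j]+O(\tau)\qquad(1\le i,j\le k).$$

**Isolating a block exactly.** Let $G=(-V^i(z_j))_{0\le i,j\le k}$, and write $G=U+E$ as follows. Row 0 of $U$ equals row 0 of $G$. For $i,j\ge1$, set $U_{i0}=0$ and $U_{ij}=\Delta_j\mathbf 1[i\le j]$. Then row 0 of $E$ vanishes, its other entries are $O(\tau)$, and $0\le U_{0j}\le U_{00}=R_{\rm x}/|A|$.

Suppose $Up=y$ with $y_0=0$, and put $y_{k+1}=0$. Then $p_j=(y_j-y_{j+1})/\Delta_j$ for $j\ge1$, and $|p_0|\le\sum_{j\ge1}|p_j|$. Hence

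$$\|U^{-1}y\|_1\le2\sum_{j=1}^k\frac{|y_j-y_{j+1}|}{\Delta_j}.$$

Applied to the columns of $E$, this bounds the $\ell_1$ operator norm of $U^{-1}E$ by $O(k\tau/\Delta_k)=O(k^2/(\lambda\beta^k))$. By the second condition of Eq. 9, this is at most $1/2$ for large $\lambda$. So $G$ is invertible, and

$$\|G^{-1}\mathbf 1_{B_m}\|_1\le2\|U^{-1}\mathbf 1_{B_m}\|_1\le8/\Delta_{v_m}.$$

For $0<\delta_m\le\Delta_{v_m}/(16n)$, let $p^m=-\delta_mG^{-1}\mathbf 1_{B_m}$, so that $\|p^m\|_1\le1/(2n)$. Let $p^0=\sum_m|p^m|$, with absolute values taken entrywise.

From the root, action 1 moves to $z_j$ with probability $(p^0+\sum_m\sigma_mp^m)_j$, and every other action does so with probability $p^0_j$. Both vectors are nonnegative with mass at most 1. For $a\ne1$, the value $Q^i(s_0,a)$ does not depend on $\sigma$, and for all $i\le k$,

$$Q^i(s_0,1)=Q^i(s_0,a)+\gamma\sum_m\sigma_m\delta_m\mathbf 1[i\in B_m].$$

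Each forward pass therefore depends on at most one bit. At the largest allowed $\delta_m$, the coefficient of $\sigma_m$ in the logit is at least

$$\frac{\gamma\Delta_{v_m}}{16n}\,\alpha\beta^k|B_m|\ \gtrsim\ \frac{\alpha R_{\rm x}\beta^{2k}}n\cdot\frac{|B_m|}{v_m}\ \gtrsim\ \frac1{\sqrt n}.$$

Reduce the $\delta_m$ until all coefficients equal $b/\sqrt n$ for one constant $b\in(0,1]$. Lemma A.1 gives $N^\star\gtrsim n$.

**Choosing the blocks.** We have $\alpha R_{\rm x}\asymp\lambda^{1-x}$ and $\beta^k\ge\exp(-k\lambda^{-x})$.

- For $x<2/5$, let $c=(1-5x/2)/3$ and $k=\lfloor c\lambda^x\log\lambda\rfloor$. Use the $n=k-1$ singletons $\{2\},\dots,\{k\}$. Then $\beta^k\ge\lambda^{-c}$. The first two conditions of Eq. 9 hold because $1-2x-c>0$, and the third because $1-5x/2-2c>0$.
- For $x=2/5$, let $k=\lfloor\lambda^{2/5}\rfloor$ and use the same singletons. Then $\beta^k\ge1/e$ and $\alpha R_{\rm x}\asymp k^{3/2}$, which give Eq. 9.
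- For $2/5<x<1$, fix exponents with $\frac23(1-x)<x_1<x_2<\min\{x,1-x\}$. Let $k=\lfloor\lambda^{x_2}\rfloor$ and $n=\lfloor(\lambda^{1-x}\log\lambda)^{2/3}\rfloor$. Set $v_m=\lfloor\lambda^{x_1+(x_2-x_1)m/n}\rfloor$ for $0\le m\le n$, and $u_m=v_{m-1}$. The first two conditions hold because $\beta^k\ge1/e$, $x_2<1-x$ and $x_2<1/2$. Since $\log\lambda\ll n\ll\lambda^{x_1}$, we have $|B_m|/v_m\asymp(\log\lambda)/n$, which gives the third.

Together with Sec. A.5.3, this proves the lower bounds in (i). For (iii), use $x=2/5$ for one term and any $\eta$ with $\bar M\ge\nu^2$ for the other.

#### A.5.5 The case $\eta\ge R_{\rm x}$

Here $\alpha R_{\rm x}\le1$ and $\varepsilon\ge\tau$. Take $k=\lfloor\bar M\rfloor-1$. For $i\le k$, we then have $c_i\in[\alpha/e,\alpha]$ and $\kappa_i\in[\alpha i/e,\alpha i]$.

**A function concentrated in one window.** Let $r=\lceil2\log\lambda\rceil$, $\rho=8er^4$, and $y_l=1+8rl^2$ for $1\le l\le r$. The Lagrange weights that extrapolate from the nodes $y_l$ to the point 1 are

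$$w_l=\prod_{j\ne l}\frac{j^2}{j^2-l^2},\qquad |w_l|=\frac{2(r!)^2}{(r-l)!\,(r+l)!}\le2.$$

In particular, $\sum_l|w_l|/y_l\le1/(2r)$. Define

$$\psi(u)=\phi(u)-\sum_lw_l\phi(y_lu).$$

The function $\phi$ is analytic and bounded by 1 on the strip $|\operatorname{Im}y|\le1$, so Cauchy's estimate gives $|\phi^{(r)}|\le r!$ on the real line. The Lagrange remainder formula then gives $|\psi(u)|\le(8r^3u)^r\le e^{-r}$ for $0\le u\le r/\rho$. For $u\ge r$, bounding each term gives $|\psi(u)|\le(2r+1)e^{-r}$. Hence, for large $\lambda$,

$$|\psi(u)|\le1/\lambda\quad\text{for all }u\ge0\text{ outside }(r/\rho,r).\tag{10}$$

**The runs.** Let $n=\lfloor\log\lambda/(2\log\rho)\rfloor$, so that $n\asymp\log\lambda/\log\log\lambda$ and $n\le r$. For $1\le m\le n$, set

$$\Delta_m=R_{\rm x}\rho^{-m},\qquad I_m=\{i\le k:\ r/\rho<\Delta_m\kappa_i<r\}.$$

The windows $I_m$ are disjoint and exclude 0. Let $p^m$ be the signed measure with mass $1/4$ on the state $b_{\Delta_m}$ and mass $-w_l/(4y_l)$ on each state $b_{y_l\Delta_m}$. These states are admissible because $y_l\le\rho$.

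We have $\|p^m\|_1\le3/8$. The sum $p^0$ of the negative parts of $p^1,\dots,p^n$ has mass at most $n/(8r)\le1/8$.

In run 0, all root actions have transition probabilities $p^0$, and there are no errors. In run $m$, action 1 instead uses $p^0+p^m$. By Eq. 8, this changes $Q^i(s_0,1)$ by $-\frac\gamma4\Delta_m\psi(\Delta_m\kappa_i)$, plus a term of absolute value at most $3\tau/8$. By Eq. 10, errors of size at most $5\tau/8\le\varepsilon$ can make the change in the stored value $q_i(s_0,1)$ exactly

$$-\frac\gamma4\,\Delta_m\,\psi(\Delta_m\kappa_i)\,\mathbf 1[i\in I_m].$$

**The policies differ.** The root logit of action 1 changes by $-\frac\gamma4\sum_{i\in I_m}c_i\Delta_m\psi(\Delta_m\kappa_i)$. We bound the contributions of the two parts of $\psi$ to this sum.

Consider the integers $i$ with $\alpha\Delta_mi\in[1/2,1]$. There are at least $1/(4\alpha\Delta_m)$ of them, because $\alpha\Delta_m\le1/\rho$. They satisfy $i\le\bar M/\sqrt\lambda\le k$ and $\Delta_m\kappa_i\in[1/(2e),1]$, so they lie in $I_m$. The nonnegative term $\phi(u)$ of $\psi$ therefore contributes at least $\phi(1)/(4e)$.

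The other terms contribute, in absolute value, at most

$$\sum_l|w_l|\sum_{i\ge1}\alpha\Delta_m\,e^{-y_l\alpha\Delta_mi/e}\ \le\ e\sum_l\frac{|w_l|}{y_l}\ \le\ \frac e{2r},$$

which tends to 0. The root policies of runs 0 and $m$ are thus at total variation distance at least a constant $c>0$.

Run an exact sampler on runs 0 and $m$ with the same randomness. The two outputs agree unless it queries an index in $I_m$. On run 0, it must therefore query each $I_m$ with probability at least $c$. Since the windows are disjoint, it makes at least $cn$ expected passes. With total variation error $\delta$, the same argument gives $(c-2\delta)n$.

Together with Sec. A.5.3, this proves (ii). ∎
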